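# Near-Linear Time Database Reconstruction from an Order-Optimal Number of Non-Adaptive Subset Sums, Almost Half of Them Answered Arbitrarily

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fourier attack of Dwork and Yekhanin reconstructs almost all of an $n$-bit database from $n$ subset-sum queries in $O(n\log n)$ time, provided that every response carries $o(\sqrt n)$ noise. We show that accuracy on a bare majority of the responses is enough, and that fewer queries suffice.

Fix $\epsilon>0$. Suppose that a $(1/2+\epsilon)$ fraction of the responses carry noise at most $E$, where $1\le E\le c\sqrt n$, and that the others are arbitrary. Our first result is an attack that, given $E$, draws $O(n/\log(n/E^2))$ non-adaptive subset-sum queries and recovers all but $O(E^2)$ bits in $O(n\log n\cdot\log^7(n/E^2))$ time. No non-adaptive attack can improve the order of the number of queries. For $\epsilon<1/2$ and $E$ above a constant, none can improve the order of the error.

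Our second result concerns noise $o(\sqrt n)$ on a $(1/2+\epsilon)$ fraction of the responses. We recover all but $o(n)$ bits from at most $n$ queries in $O(n(\log\log n)^2)$ time on a word RAM, and from $o(n)$ queries if the noise bound is known. Both attacks fail with negligible probability over the choice of queries, and all constants depend on $\epsilon$.

## 1 Introduction

The curator of a statistical database wants to answer questions about a population without exposing its members. A common method is to perturb each answer before releasing it. Dinur and Nissim [9] showed that this method has sharp limits. In their model the database is a string of $n$ bits, and a query asks for the sum of the bits in a chosen subset. If every response is within $o(\sqrt n)$ of the truth, an efficient adversary can reconstruct almost the whole string.

The force of such an attack depends on how many queries it needs, how much it computes, and how much distortion it survives. Dwork and Yekhanin [11] gave two attacks with complementary strengths. Their Fourier attack is fast and tolerates $o(\sqrt n)$ noise, but one wildly wrong response can ruin it. Their interpolation attack survives a $(1/2-\epsilon)$ fraction of wild responses. However, it uses weighted queries, and it needs the noise on the remaining responses to be smaller than the largest weight.

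In this paper we obtain both kinds of tolerance at once, with plain subset sums, in near-linear time, and with an order-optimal number of non-adaptive queries.

### 1.1 Results and Earlier Work

The attack of [9] asks $O(n\log^2n)$ queries and solves a linear program. The Fourier attack [11, Theorem 1] lowers the cost to $n$ queries and $O(n\log n)$ time. Dwork, McSherry and Talwar [10] showed that, with $O(n)$ Gaussian queries, linear programming tolerates a fraction of wild responses up to about $0.239$. They reached $1/2-\epsilon$ with an exponential-time adversary. De [8] and Kasiviswanathan, Rudelson and Smith [20] extended linear programming attacks to other families of queries, for a small constant fraction of wild responses. Algorithms for list-decodable regression [19, 25] tolerate even a majority of outliers. Their sample size and running time are polynomials in $n$ of large degree.

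Attacks with $o(n)$ queries come from the literature on coin weighing, which treats the two kinds of distortion separately. Li and Wang [22] consider noise $n^{a}$ on every response and $n^{b}$ reconstruction errors, for constants $0<2a\le b<1$. They give $O(n/\log n)$ explicit queries with decoding time $n^{1+\delta}$ for every $\delta>0$, and linear time if $b>2a$. They do not allow wild responses. Bshouty [3] and Erdoğan, Maringer and Polyanskii [12] study exact recovery when a constant fraction of the responses are wild and the rest are exact. In that setting $O(n/\log n)$ queries suffice for any fraction below $1/4$. The efficient constructions in [3, 12] use $O(n/\log\log n)$ queries and tolerate a smaller fraction.

Our first result (Theorem 1) handles the two kinds of distortion together. For fixed $\epsilon$ and $1\le E\le c\sqrt n$, it tolerates noise $E$ on a $(1/2+\epsilon)$ fraction of the responses and anything on the rest. It asks $O(n/\log(n/E^2))$ queries, errs on $O(E^2)$ bits, and runs in $n\cdot\mathrm{polylog}(n)$ time. The fraction $1/2$ cannot be reached, since a curator may answer half of the queries according to the complementary database [11]. To our knowledge, no near-linear time attack was known that tolerates $o(\sqrt n)$ noise together with any constant fraction of wild responses.

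Our second result (Theorem 2) strengthens the statement of [11, Theorem 1] directly. With at most $n$ queries and $O(n(\log\log n)^2)$ time on a word RAM, it achieves a blatant privacy violation when only a $(1/2+\epsilon)$ fraction of the responses carry $o(\sqrt n)$ noise.

Three qualifications apply.

**The Queries Are Random.** Unlike the queries of the Fourier attack, ours are not explicit. Except with negligible probability, the queries drawn work for all databases and all admissible responses simultaneously. The decoder is deterministic.

**The Constants Are Large.** We treat $\epsilon$ as fixed. The hidden constants are at least exponential in a power of $1/\epsilon$.

**Some of the Speed Comes from Table Lookup.** Theorem 2 gets below $n\log n$ time by a standard word RAM technique, which would also speed up the Fourier attack. The near-linear bound in Theorem 1 does not use it.

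## 2 Preliminaries

A database is a string $d\in\{0,1\}^n$. We write $d_H$ for Hamming distance, $\|\cdot\|$ for the Euclidean norm, and $\operatorname{avg}$ for a uniform average. A vector is *$s$-sparse* if it has at most $s$ nonzero entries. Logarithms are binary. A probability is *negligible* if it is $n^{-\omega(1)}$.

**Definition 1.** A query is a set $S\subseteq[n]$, and its true answer is $\sum_{p\in S}d_p$. The responses to a list of $m$ queries are *$(\epsilon,E)$-accurate* if at least $(1/2+\epsilon)m$ of them are within $E$ of the true answers.

The curator may see the whole list before responding.

**Definition 2** ([9, 11]). An adversary achieves a *blatant privacy violation* if, for every $d$, it outputs $y$ with $d_H(y,d)=o(n)$ except with negligible probability.

As in [11], running time means the time spent processing the responses. The decoder holds the random choices that define the queries. Operations on $O(\log n)$-bit words have unit cost.

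We use Hoeffding's inequality and the following four facts. Random signs are independent and uniform in $\{\pm1\}$.

**Fact 1** (Talagrand [26]). If $f$ is convex and $\lambda$-Lipschitz and $\sigma$ is a vector of random signs, then $\Pr[|f(\sigma)-\mathbb Ef(\sigma)|>a]\le O(1)\exp(-\Omega(a^2/\lambda^2))$.

**Fact 2** (symmetrization and Maurer's contraction inequality [24]). Let $A_1,\dots,A_M$ be independent random matrices with $D$ rows. Let $T$ be a bounded set of vectors, and let $\varphi:\mathbb R^D\to\mathbb R$ be $\lambda$-Lipschitz. With random signs $\sigma_{ij}$,
$$\mathbb E\sup_{z\in T}\sum_i\big(\varphi(A_iz)-\mathbb E\varphi(A_iz)\big)\le2\sqrt2\,\lambda\;\mathbb E\sup_{z\in T}\sum_{i,j}\sigma_{ij}(A_iz)_j .$$

**Fact 3** (concentration of self-bounding functions [2, Theorem 6.12]). Let $Z=\sup_f\sum_if(X_i)$, where the $X_i$ are independent and every $f$ takes values in $[0,b]$. Then $\Pr[Z\ge\mathbb EZ+a]\le\exp\big(-a^2/(2b(\mathbb EZ+a))\big)$.

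**Fact 4** (Erdős [13]). If at least $h$ of the reals $a_j$ satisfy $|a_j|>\theta$, then for random signs $\sigma_j$ and any $a_0$ we have $\Pr[|a_0+\sum_j\sigma_ja_j|\le\theta]\le h^{-1/2}$.

## 3 Batch Attack: $(1/2-\epsilon)$ Fraction of Unbounded Noise, $O(n/\log(n/E^2))$ Queries, Near-Linear Running Time

This section proves our main theorem.

**Theorem 1.** *For every $0<\epsilon\le1/2$ there is a constant $C_0$ with the following property. Given $n$ and $1\le E\le\sqrt n/C_0$, an adversary can draw a list of $O(n/\log(n/E^2))$ queries such that, except with negligible probability, the following holds. For every database $d$ and all $(\epsilon,E)$-accurate responses, a deterministic decoder running in $O(n\log n\cdot\log^7(n/E^2))$ time outputs $y$ with $d_H(y,d)\le C_0E^2$.*

We derive it from a more flexible statement, which is used again in Section 4.

**Proposition 1.** *For every $0<\epsilon\le 1/2$ there is a constant $C$ with the following property. Let $r\ge C$ be a power of two and put $t=r(1+\frac12\log r)$. Let $C\le k\le n/t^8$ and put $\rho=n/k$. One can draw $O(n/\log t)$ queries such that, except with negligible probability, the following holds for every $d$ and every positive integer $E$ with $CE^2\le n/t^8$. Given $E$ and $(\epsilon,E)$-accurate responses, a deterministic decoder running in $O(n\log n\cdot\log^7\rho)$ time outputs $y$ with $d_H(y,d)\le\max\{k,CE^2\}$. The implied constants depend only on $\epsilon$.*

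For Theorem 1, round $E$ up to an integer, set $k=CE^2$, and take the largest $r$ with $t^8\le n/k$. Then $\log t=\Theta(\log(n/E^2))$.

Here is the idea. Ordinary $\ell_1$ decoding fails well before half of the responses are wild, because the curator can corrupt the queries that best distinguish $d$ from a rival. We therefore group the queries into batches of constant size. Each batch reveals many linear forms in $d$, and nearly all batches distinguish $d$ from a distant rival about equally well. Batches have been used to a similar end in robust regression [7]. Here the adversary builds the batches itself, and the curator may corrupt part of each one. We decode every batch separately and give it a confidence weight, as in Forney's generalized minimum distance decoding [15].

Weighted $\ell_1$ descent is then run twice. A *coarse* stage recovers a compressed form of $d$, of dimension $O(n/\log t)$, and determines all but $O(n/t)$ bits. A *fine* stage finds the remaining sparse correction. The linear forms are sampled from a few Hadamard matrices, so each step is fast. Combining Hadamard matrices with compression, and following with a sparse stage, is an idea of Li and Wang [22].

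### 3.1 Detecting Matrices, Hadamard Matrices and Random Partitions

The compression comes from classical coin weighing [4, 23]. We use the recursion of Chang and Weldon [5].

**Lemma 1.** *Let $r$ be a power of two and $t=r(1+\frac12\log r)$. There is a matrix $Q_r\in\{0,\pm1\}^{r\times t}$ such that every $x\in\{0,1\}^t$ can be recovered from $Q_rx$ in $O(t)$ time.*

*Proof.* Put $Q_1=(1)$, and let $Q_{2r}$ map $(x,x',x'')$ to $(Q_rx+Q_rx'+x'',\ Q_rx-Q_rx')$. The sum of the two halves is $2Q_rx+x''$, so its parities give $x''$. We then obtain $Q_rx$ and $Q_rx'$, and recurse. □

Let $H$ consist of the first $N$ columns of the smallest Sylvester–Hadamard matrix of order at least $N$. Let $W(N,P)$ be the matrix obtained by stacking $H\Sigma_1,\dots,H\Sigma_P$, where the $\Sigma_i$ are independent diagonal matrices of random signs. The columns of $H$ are orthogonal, so the rows $w$ of $W(N,P)$ always satisfy
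$$\operatorname{avg}_w\langle w,z\rangle^2=\|z\|^2. \tag{1}$$

Put $\mu=\sqrt{2/\pi}$. The next lemma is a version for random signs of a theorem of Cherapanamjeri and Nelson [6] on Gaussian diagonals. The method of conditioning on one scale at a time is theirs.

**Lemma 2.** *For every $\xi\in(0,1)$ there is $C_1\ge1$ with the following property. Let $1\le K\le N$ be integers, let $\Lambda=\log(2N/K)$, and let $P\ge C_1\Lambda^3$. Except with probability $C_1\exp(-KP/(C_1\Lambda^2))$, the rows $w$ of $W(N,P)$ satisfy, for all $z\in\mathbb R^N$,*
$$\big|\operatorname{avg}_w|\langle w,z\rangle|-\mu\|z\|\big|\le\xi\|z\|+C_1\sqrt K\,\|z\|_\infty .$$

*Proof.* By (1) the left side is at most $\|z\|$. We may therefore assume $\|z\|=1$ and $\|z\|_\infty\le1/(C_1\sqrt K)$. Let $\delta$ be a small multiple of $\xi^2$. Round the entries of $z$ toward zero to multiples of $\delta/\sqrt N$. By (1), this changes $\|z\|$ and $\operatorname{avg}_w|\langle w,z\rangle|$ by at most $\delta$.

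Put $K_i=2^iK$. Let $z^{(0)}=0$, and for $i\ge1$ let $z^{(i)}$ retain the $K_i$ entries of $z$ of largest magnitude. Then $z^{(J)}=z$ for some $J\le\Lambda$, and $\|z^{(i)}-z^{(i-1)}\|_\infty^2\le2/K_i$. As $z$ varies, the pair $(z^{(i-1)},z^{(i)})$ takes at most $\exp(O_\delta(K_i\Lambda))$ values.

Let $\psi_v(a)=\mathbb E|a+\sqrt v\,g|$, where $g$ is a standard Gaussian. This function is convex and 1-Lipschitz. Its second derivative is twice a Gaussian density, so $|\psi_v'''|=O(1/v)$. For $\|x\|\le1$ define
$$F(x)=\operatorname{avg}_w\psi_{\delta^2+1-\|x\|^2}(\langle w,x\rangle).$$

Fix a possible value $(x,x')$ of $(z^{(i-1)},z^{(i)})$, and condition on the signs in the columns of $\operatorname{supp}x$. Then $F(x')$ is a convex function of the remaining signs. By the orthogonality of the columns of $H$, its Lipschitz constant is at most $\|x'-x\|_\infty/\sqrt P$. By Fact 1, it is within $\delta/\Lambda$ of its conditional mean except with probability $O(1)\exp(-\Omega(\delta^2K_iP/\Lambda^2))$. Since $P\ge C_1\Lambda^3$, a union bound over all $i$ and all pairs gives the stated failure probability.

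To evaluate the conditional mean, note that for each row, $\langle w,x'-x\rangle$ is a sum of the entries of $x'-x$ with fresh random signs. Replace these signs by standard Gaussians one at a time. By Taylor's theorem, the mean changes by $O(\delta^{-2})\sum_p|x'_p-x_p|^3$ in total. After the replacement the mean is exactly $F(x)$, because $\|x'\|^2=\|x\|^2+\|x'-x\|^2$.

Summing over $i$ gives $|F(z)-F(0)|\le\delta+O(\delta^{-2}\|z\|_\infty)\le2\delta$, if $C_1$ is large. Finally, $F(0)=\mu\sqrt{1+\delta^2}$, and $F(z)$ is within $\sqrt{3\delta}$ of $\operatorname{avg}_w|\langle w,z\rangle|$. The total error is $O(\sqrt\delta)\le\xi$. □

We also need a few random partitions that split every spread-out vector evenly. The proof is the usual existence argument for extractors, which Indyk [17] used for the same purpose.

Suppose the coordinates of a vector are grouped into $N$ blocks of size at most $r$. A *random labelling* gives each coordinate a uniformly distributed label in $[R]$. Different blocks are labelled independently, but labels within a block may be correlated. Given labellings numbered $1,\dots,L$, let $z^{\ell,\lambda}$ be the restriction of $z$ to the coordinates that have label $\lambda$ in labelling $\ell$.

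**Lemma 3.** *Let $\xi\in(0,1)$, let $K$ be an integer with $8R/\xi^2\le K\le N$, and let $L\ge4\xi^{-2}\ln(eNr/K)$. Except with probability $\exp(-\xi^2LK/8)$, $L$ independent random labellings satisfy, for all $z$,*
$$\operatorname{avg}_\ell\sum_\lambda\Big|\,\|z^{\ell,\lambda}\|^2-\|z\|^2/R\,\Big|\le\xi\|z\|^2+2Kr\|z\|_\infty^2 .$$

*Proof.* Let $\lambda_\ell(p)$ be the label of coordinate $p$ in labelling $\ell$. The left side is the maximum, over $f:[L]\times[R]\to\{\pm1\}$, of $\sum_pz_p^2X_p(f)$, where
$$X_p(f)=\operatorname{avg}_\ell\big(f(\ell,\lambda_\ell(p))-\operatorname{avg}_\lambda f(\ell,\lambda)\big)\le2 .$$
For fixed $f$, Hoeffding's inequality gives $\Pr[X_p(f)>\xi]\le e^{-\xi^2L/2}$. The probability that $K$ different blocks contain such a coordinate is at most $\binom NK(re^{-\xi^2L/2})^K\le e^{-\xi^2LK/4}$. There are $2^{LR}\le e^{\xi^2LK/8}$ functions $f$. So, outside an event of the stated probability, every $f$ has $X_p(f)\le\xi$ for all but $Kr$ coordinates. □

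### 3.2 The Queries

**Constants.** Put $\eta=\epsilon/20$ and $h=\lceil\eta^{-2}\rceil$. Let $D\ge9$ be an integer that is sufficiently large in terms of $\eta$. Set
$$\xi=D^{-3},\qquad\zeta=\min\{\xi^2/8,\ \xi^2/C_1^2\},\qquad\Gamma=2\sqrt D,\qquad\gamma=\frac{\epsilon}{4\Gamma^2},\qquad\beta=\frac{\gamma\epsilon}8,$$
where $C_1=C_1(\xi)$ comes from Lemma 2. For a sufficiently large constant $C_2$, put
$$L=\lceil C_2\log^2\rho\rceil,\qquad M=\lceil C_2\,n/\log t\rceil .$$
The constant $C$ of Proposition 1 is chosen last.

**Compression.** Cut $d$ into $N=\lceil n/t\rceil$ blocks of length $t$. The last block is padded with zeros, and the padding is omitted from all queries. Apply $Q_r$ to each block. The result is an integer vector $u$, with entries $u(b,q)$ indexed by $b\in[N]$ and $q\in\mathbb Z_r$. It satisfies $\|u\|_\infty\le t$, and its dimension is $rN=O(n/\log t)$.

**Layouts.** A *layout* assigns to each block $b$ a value $\mathrm{class}(b)\in[D^2]$ and a value $\mathrm{shift}(b)\in\mathbb Z_r$. It also assigns to each position $p\in[n]$ a value $\mathrm{colour}(p)\in[D]$. All of these are independent and uniform. A block is *active* if its class is at most $D$.

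Draw $L$ independent layouts, and independent matrices $W=W(N,L^2)$ and $W'=W(n,L^2)$.

**Batches.** To form a batch, pick one of the $L$ layouts uniformly. For each $j\in[D]$, pick $q_j\in\mathbb Z_r$, a row $w_j$ of $W$ and a row $w'_j$ of $W'$, all independently and uniformly. Define matrices $A$ and $A'$ with $D$ rows by
$$(Ax)_j=\sum_{b:\ \mathrm{class}(b)=j}w_j(b)\,x\big(b,\,q_j+\mathrm{shift}(b)\big),\qquad(A'x)_j=\sum_{\substack{p:\ \mathrm{colour}(p)=j\\ p\text{ in an inactive block}}}w'_j(p)\,x(p).$$

The $2D$ entries of $(Au,A'd)$ are linear forms $v_j=\langle a_j,d\rangle$. The vectors $a_1,\dots,a_{2D}$ lie in $\{0,\pm1\}^n$ and have pairwise disjoint supports. For every $\sigma\in\{\pm1\}^{2D}$, the batch contains the query $\bigcup_j\{p:a_j(p)=\sigma_j\}$. Its true answer is
$$\tfrac12\Big(v_0+\sum_{j=1}^{2D}\sigma_jv_j\Big), \tag{2}$$
where $v_0$ is the sum of $d$ over the union of the supports.

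The adversary draws $M$ batches independently, with matrices $A_i$ and $A'_i$ for $i\in[M]$. This gives $4^DM=O(n/\log t)$ queries.

The two stages of the decoder use the following parameters.

| stage | matrices | dimension | $R$ | $B$ | $\tau$ | $s_0$ |
|---|---|---|---|---|---|---|
| coarse | $A_i$ | $rN$ | $D^2r$ | $t$ | $\sqrt n/t$ | $rN$ |
| fine | $A'_i$ | $n$ | $D$ | $1$ | $\sqrt k/4$ | $\lceil16n/t\rceil$ |

In statements that cover both stages, $A_i$ denotes the matrices of the stage at hand. Put $\kappa=\mu/\sqrt R$ and $s=\lceil(1+16/\beta^2)s_0\rceil$. Call a vector $z$ *flat* if $\|z\|_\infty\le2B$ and $\|z\|\ge\tau$.

For $v\in\mathbb R^D$, let $\|v\|_{(h)}$ be the sum of the $h$ largest values $|v_j|$, and define
$$\Phi(v)=\Big|\frac{\|v\|_1}D-1\Big|+\frac{\|v\|_{(h)}}D .$$
Thus $\Phi(v)$ is small when the entries of $v$ have average magnitude close to 1 and no $h$ of them contribute much.

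**Lemma 4.** *Except with negligible probability, the following hold in both stages for every $3s$-sparse vector $z$.*

*(i) $\operatorname{avg}_i\|A_iz\|_1\le\Gamma D\kappa\|z\|$.*

*(ii) If $z$ is flat, then $\operatorname{avg}_i\Phi\big(A_iz/(\kappa\|z\|)\big)\le3\eta$.*

*Proof.* **Step 1: the layouts and the matrices $W,W'$.** Put $K=\lceil n/t^6\rceil$ in the coarse stage and $K=\lfloor\zeta k/(64D)\rfloor$ in the fine stage. Recall that $r,k\ge C$ and $n\ge t^8$. In both stages,
$$K\ge R/\zeta,\qquad K=\Omega(n/\rho),\qquad KR\|z\|_\infty^2\le\zeta\|z\|^2\ \text{ for all flat }z. \tag{3}$$
For the last inequality in the coarse stage, the left side is at most $8D^2n/t^3$ and the right side is at least $\zeta n/t^2$.

Apply Lemma 2 to $W$ and to $W'$, each with the $K$ of its stage. Apply Lemma 3 twice. In the coarse stage, give coordinate $(b,q)$ the label $(\mathrm{class}(b),\,q-\mathrm{shift}(b))$. In the fine stage, use blocks of size one and take colours as labels. The hypotheses hold by (3) and the choice of $L$. For flat $z$, the right side in Lemma 3 is at most $2\xi\|z\|^2$.

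Next, call a block *overused* if it is active in more than $2L/D$ layouts. By Hoeffding's inequality, each block is overused with probability at most $e^{-2L/D^2}$, independently of the others. Put $K'=\lceil\xi k/t\rceil$. The probability that at least $K'$ blocks are overused is at most
$$\big(eN/K'\big)^{K'}e^{-2LK'/D^2}\le e^{-LK'/D^2},$$
since $N/K'\le2\rho/\xi$. Otherwise, the overused blocks cover fewer than $\xi k$ positions.

Each failure probability above is at most $O(1)\exp(-\Omega(\max\{1,n/\rho^2\}\log^2\rho))$, which is $\exp(-\Omega(\log^2n))$. Fix layouts and matrices $W,W'$ for which none of these failures occurs.

**Step 2: one random batch.** Scale $z$ so that $\|z\|^2=R$. Then $\kappa\|z\|=\mu$. Entry $j$ of $Az$ is the inner product of a random row of $W$ or $W'$ with a vector $z_j$. In the coarse stage, $z_j$ lists the entries of $z$ with label $(j,q_j)$, at most one per block. In the fine stage, $z_j$ is the restriction of $z$ to the positions of colour $j$ in inactive blocks. Put $\nu_j=\|z_j\|$ and $X_j=|(Az)_j|$.

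For every $z$ we have $\mathbb E\operatorname{avg}_j\nu_j^2\le D$. By (1), it follows that
$$\mathbb E\,\frac{\|Az\|_1}{D\kappa\|z\|}\le\frac{\sqrt D}{\mu}. \tag{4}$$

Now suppose that $z$ was flat before scaling. We claim that
$$\mathbb E\operatorname{avg}_j|\nu_j^2-1|\le3/D. \tag{5}$$
In the coarse stage the expectation is an average over $Dr$ of the $R$ labels. Lemma 3 bounds it by $2\xi R/(Dr)=2\xi D\le3/D$.

In the fine stage, flatness gives $k\|z\|_\infty^2\le64\|z\|^2$. The squared norm of $z$ on the active blocks, averaged over the layouts, is therefore at most
$$\frac2D\|z\|^2+\xi k\|z\|_\infty^2\le\Big(\frac2D+64\xi\Big)\|z\|^2 .$$
Together with Lemma 3, this bounds the expectation in (5) by $2/D+66\xi\le3/D$.

Condition on the layout and on the $q_j$. The $X_j$ are then independent, and $\mathbb EX_j^2=\nu_j^2$ by (1). By Lemma 2 and (3),
$$|\mathbb EX_j-\mu\nu_j|\le\xi\nu_j+C_1\sqrt\zeta\le\xi(\nu_j+1).$$
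By (5), $\mathbb E\operatorname{avg}_j\nu_j^2\le2$. Also $|\nu_j-1|\le|\nu_j^2-1|$. Bounding the conditional deviation of $\operatorname{avg}_jX_j$ by its standard deviation and removing the conditioning, we get
$$\mathbb E\,|\operatorname{avg}_jX_j-\mu|\le\sqrt{2/D}+3\xi+3/D .$$
The Cauchy–Schwarz inequality gives $\mathbb E\|Az\|_{(h)}\le\sqrt{2hD}$. Hence, for $D$ large,
$$\mathbb E\,\Phi\big(Az/(\kappa\|z\|)\big)=O(\sqrt{h/D})\le\eta. \tag{6}$$

**Step 3: $M$ random batches.** For (i), let $\varphi(v)=\|v\|_1/D$, and let $T$ be the set of $3s$-sparse unit vectors. For (ii), let $\varphi=\Phi$, and let $T$ consist of the vectors $z/\|z\|$ with $z$ flat and $3s$-sparse. In both cases $\varphi$ is nonnegative and 2-Lipschitz. By Fact 2,
$$\mathbb E\sup_{z\in T}\operatorname{avg}_i\varphi(A_iz/\kappa)\le\sup_{z\in T}\mathbb E\varphi(Az/\kappa)+O\Big(\frac1{\kappa M}\Big)\,\mathbb E\sup_{z\in T}\langle G,z\rangle, \tag{7}$$
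where $G$ is the sum of all rows of all the $A_i$, taken with random signs.

In the coarse stage each row has at most $N$ nonzero entries, so $\mathbb E\|G\|\le\sqrt{MDN}$. The last term of (7) is then $O(\sqrt{rN/M})$.

In the fine stage each coordinate of $G$ is a sum of at most $M$ random signs, so $\mathbb E\exp(G_p^2/4M)\le\sqrt2$. Put $s'=\min\{3s,n\}$. By Jensen's inequality, the $s'$ largest coordinates of $G$ have expected Euclidean norm $O(\sqrt{Ms'\log(2n/s')})$. Moreover, $s'\log(2n/s')=O(n\log t/t)=O(n/\log t)$.

In both stages, then, the last term of (7) is $O(C_2^{-1/2})\le\eta$. For unit vectors $z$ we have $\varphi(A_iz/\kappa)=O(\sqrt n)$. By Fact 3, the supremum on the left of (7) exceeds its mean by more than $\eta$ with probability at most $\exp(-\Omega(M/\sqrt n))$, which is negligible. Now (4) gives (i), and (6) gives (ii). □

### 3.3 The Attack

Assume from now on that the conclusions of Lemma 4 hold. The rest of the argument is deterministic. Round the responses to integers and clip them to $[0,n]$. Since $E$ is an integer, they remain $(\epsilon,E)$-accurate.

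**Decoding a batch.** Say that a vector $(\tilde v_0,\dots,\tilde v_{2D})$ *fits* a response if substituting it in (2) gives a value within $E$ of that response. In batch $i$, find a vector that fits the largest possible fraction $\tilde\alpha_i$ of the responses. This takes constant time, since it suffices to solve one linear program of constant size for each subset of the responses. Give the batch the weight
$$\omega_i=\max\{0,\,2\tilde\alpha_i-1\}.$$
Call the batch *sound* if $|\tilde v_j-v_j|>4E$ for fewer than $h$ indices $j\in[2D]$. Put $\chi_i=1$ for sound batches and $\chi_i=-1$ for the others. The decoder does not know the $\chi_i$.

**Lemma 5.** $\operatorname{avg}_i\chi_i\omega_i\ge\epsilon$.

*Proof.* Let $\alpha_i$ be the fraction of responses in batch $i$ that the true vector fits. Then $\alpha_i\le\tilde\alpha_i$ and $\operatorname{avg}_i\alpha_i\ge1/2+\epsilon$. If the batch is sound, then $\chi_i\omega_i\ge2\alpha_i-1$.

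Suppose it is not sound. If both vectors fit the response to $\sigma$, then
$$\Big|\tilde v_0-v_0+\sum_j\sigma_j(\tilde v_j-v_j)\Big|\le4E .$$
By Fact 4, this holds for at most an $\eta$ fraction of the $\sigma$. Hence $2\alpha_i\le\alpha_i+\tilde\alpha_i\le1+\eta$, and so
$$\chi_i\omega_i=\min\{0,\,1-2\tilde\alpha_i\}\ge2\alpha_i-1-2\eta .$$
Averaging gives $\operatorname{avg}_i\chi_i\omega_i\ge2\epsilon-2\eta\ge\epsilon$. □

Round the $\tilde v_j$ to integers. For each $i$ we now have estimates of $A_iu$ and $A'_id$. In a sound batch, each of the two estimates is within $5E$ of the truth in all but at most $h$ coordinates.

**Descent.** The next lemma uses subgradient steps of geometrically decreasing length [16] and hard thresholding at an enlarged sparsity [18].

**Lemma 6.** *Consider either stage. Let $x^*$ be an unknown $s_0$-sparse vector with $\|x^*\|_\infty\le B$. Suppose we are given vectors $f_i\in\mathbb R^D$ such that, in every sound batch, $f_i$ is within $5E$ of $A_ix^*$ in all but at most $h$ coordinates. Let $\tau'\ge\tau$ satisfy $5E\le\eta\kappa\tau'$. Then the procedure below stops after $O(\log\rho)$ iterations and returns $x$ with $\|x-x^*\|\le2\tau'$.*

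Start with $x=0$ and $\Delta=B\sqrt{2n}$. While $\Delta>2\tau'$, do the following.

- Compute $\displaystyle g=\frac1{MD\kappa}\sum_i\omega_iA_i^{\mathsf T}\operatorname{sign}(A_ix-f_i)$.
- Compute $x'=x-\gamma\Delta g$.
- Keep the $s$ entries of $x'$ of largest magnitude, or all entries if $s$ exceeds the dimension. Set the others to zero, and clip to $[-B,B]$. Call the result $x$.
- Replace $\Delta$ by $(1-\beta/2)\Delta$.

*The conclusion remains true under the following computational errors. The entries of the vectors $A_ix-f_i$ may have mean absolute error up to $\eta\kappa\tau$. Given the resulting signs, $x'$ may have Euclidean error up to $\beta\Delta/8$.*

*Proof.* The bound on the number of iterations holds because $B\sqrt{2n}/\tau=\rho^{O(1)}$. We show that $z=x-x^*$ always satisfies $\|z\|\le\Delta$. This is true initially. Note that $z$ is always $2s$-sparse and that $\|z\|_\infty\le2B$.

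Suppose first that $\|z\|\ge\Delta/2$. Then $\|z\|\ge\tau'$, so $z$ is flat. Write $\Phi_i=\Phi(A_iz/(\kappa\|z\|))$. For all reals $a,a'$ we have $a\operatorname{sign}(a+a')\ge|a|-2|a'|$. So in a sound batch, with exact arithmetic,
$$\langle\operatorname{sign}(A_ix-f_i),A_iz\rangle\ \ge\ \|A_iz\|_1-2\|A_iz\|_{(h)}-10DE\ \ge\ D\kappa\|z\|\,(1-2\Phi_i-2\eta).$$
In any batch, the same inner product is at least $-\|A_iz\|_1\ge-D\kappa\|z\|(1+\Phi_i)$. By the same scalar inequality, the computational errors reduce $\langle g,z\rangle$ by at most $2\eta\|z\|$. Since $0\le\omega_i\le1$, Lemmas 4(ii) and 5 give
$$\langle g,z\rangle\ge(\epsilon-6\eta-2\eta-2\eta)\|z\|=\tfrac\epsilon2\|z\| .$$

Let $U$ be the set of coordinates kept in this iteration. Put $S=\operatorname{supp}x^*$ and $I=U\cup S\cup\operatorname{supp}x$. Subscripts will denote restriction to a set of coordinates. Since $|I|\le3s$, Lemma 4(i) gives $\|g_I\|^2=\langle g,g_I\rangle\le\Gamma\|g_I\|$, so $\|g_I\|\le\Gamma$. Therefore
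$$\|z-\gamma\Delta g_I\|^2\le\Delta^2\big(1-\gamma\epsilon/2+\gamma^2\Gamma^2\big)=(1-2\beta)\Delta^2 .$$
If instead $\|z\|<\Delta/2$, the bound $\|g_I\|\le\Gamma$ still holds, and $\|z-\gamma\Delta g_I\|\le(1/2+\gamma\Gamma)\Delta\le3\Delta/4$. In both cases, allowing for the error in $x'$,
$$\|x'_I-x^*\|\le(1-7\beta/8)\Delta .$$

It remains to account for thresholding, when it occurs. We have
$$x'_U-x^*=(x'_I-x^*)_{U\cup S}-x'_{S\setminus U}.$$
The set $U\setminus S$ has at least $s-s_0$ elements, and $x'_I-x^*$ equals $x'$ on it. Each of these entries is at least as large in magnitude as every entry of $x'_{S\setminus U}$. Hence
$$\|x'_{S\setminus U}\|\le\sqrt{\frac{s_0}{s-s_0}}\;\|x'_I-x^*\|\le\frac\beta4\,\|x'_I-x^*\| .$$
Clipping does not increase the distance to $x^*$. The new distance is thus at most $(1+\beta/4)(1-7\beta/8)\Delta\le(1-\beta/2)\Delta$. □

*Proof of Proposition 1.* The decoder takes three steps.

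- It decodes every batch and computes the weights $\omega_i$.
- It runs Lemma 6 in the coarse stage, with $x^*=u$, with $\tau'=\sqrt n/t$, and with $f_i$ the estimate of $A_iu$. The condition $5E\le\eta\kappa\tau'$ follows from $CE^2\le n/t^8$. Rounding the result to integers gives $u$ in all but $4(2\tau')^2=16n/t^2$ coordinates. It then applies Lemma 1 to each block, using zeros for any block whose values are invalid. This yields $y_0\in\{0,1\}^n$ with $d_H(y_0,d)\le16n/t$.
- It runs Lemma 6 in the fine stage, with $x^*=d-y_0$, and with $f_i$ the estimate of $A'_id$ minus $A'_iy_0$. Here $\tau'=\sqrt{k'}/4$, where $k'=\max\{k,CE^2\}$. The condition $5E\le\eta\kappa\tau'$ holds because $C$ is large. It outputs the point $y\in\{0,1\}^n$ nearest to $y_0+x$. Then $d_H(y,d)\le4(2\tau')^2=k'$.

For the running time, consider the computation of all the products $A_ix$. In the coarse stage we take each layout and each of the $Dr$ labels $(j,q)$ with $j\le D$, and multiply the corresponding part of $x$ by $W$. In the fine stage we do the same with $W'$, for each layout and each of the $D$ colours. The required entries are then read from the resulting table.

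The work consists of Hadamard transforms of total length $O(L^3n)$, so it takes $O(L^3n\log n)$ time. The vector $g$ is computed by the transposed procedure at the same cost. Selecting the largest entries takes linear time. Fixed-point arithmetic with $O(\log n)$ bits meets the tolerances of Lemma 6. There are $O(\log\rho)$ iterations and $L^3=O(\log^6\rho)$, which gives the stated bound. The time bound holds whether or not the responses are accurate. □

This completes the proof of Theorem 1.

### 3.4 Optimality

The following bounds are standard. The first uses the counting argument of Erdős and Rényi [14]; see also [22].

**Proposition 2.** *Let $1\le E\le\sqrt n$. Suppose that a fixed list of $m$ queries has a decoder that errs on at most $k$ bits, for every database and all $(\epsilon,E)$-accurate responses. Then:*

*(a) If $k\le n/4$, then $m=\Omega(n/\log(2n/E^2))$.*

*(b) $k\ge\frac12\lfloor(1/2-\epsilon)E^2\rfloor$.*

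*Proof.* (a) Let $d$ be uniform, and round each true answer to the nearest multiple of $E$. Each response is $E$ times an integer of variance $O(n/E^2)$, so it has entropy $O(\log(2n/E^2))$. The responses confine $d$ to a Hamming ball of radius $n/4$, which has at most $2^{0.82n}$ points. Their joint entropy is therefore $\Omega(n)$.

(b) Let $z$ have random signs on $j=\lfloor(1/2-\epsilon)E^2\rfloor$ fixed coordinates and zeros elsewhere. By Chebyshev's inequality, each query $S$ has $|\sum_{p\in S}z_p|\le E$ with probability at least $1/2+\epsilon$. So some $z$ satisfies this inequality for a $(1/2+\epsilon)$ fraction of the queries. Let $d$ and $d'$ be the indicators of the positive and negative entries of $z$. The true answers for $d$ are $(\epsilon,E)$-accurate for both databases, and $d_H(d,d')=j$. □

### 3.5 Summary of the First Result

For fixed $\epsilon$ and $1\le E\le\sqrt n/C_0$, the batch attack compares with the Fourier attack as follows.

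- It tolerates a $(1/2-\epsilon)$ fraction of arbitrary responses, where the Fourier attack tolerates none.
- It asks $O(n/\log(n/E^2))$ queries instead of $n$. This order is optimal for non-adaptive attacks.
- It errs on $O(E^2)$ bits, as the Fourier attack does, and its running time is larger by a factor $O(\log^7(n/E^2))$.

## 4 Blatant Violation: $o(\sqrt n)$ Noise on a $(1/2+\epsilon)$ Fraction, $n$ Queries, $O(n(\log\log n)^2)$ Running Time

When $o(n)$ errors are acceptable, the extra factor in the running time can be removed, and the adversary need not know the noise level.

**Theorem 2.** *Fix $0<\epsilon\le1/2$. There is an adversary that asks at most $n$ non-adaptive subset-sum queries, runs in $O(n(\log\log n)^2)$ time on a word RAM, and achieves a blatant privacy violation against every curator whose responses are $(\epsilon,o(\sqrt n))$-accurate. If the adversary is given a bound $E(n)=o(\sqrt n)$ on the noise of the accurate responses, then $o(n)$ queries suffice, with the same running time.*

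The descent tolerates rough arithmetic, so we can pack several numbers into one word and process them by table lookup. Alman [1] applies table lookup to Hadamard transforms over finite fields. We need an approximate version over the reals.

**Lemma 7.** *Let $H$ be a Sylvester–Hadamard matrix of order $N'$, with $\sqrt n\le N'\le2n$. Let $x$ have $O(\log n)$-bit integer entries. After $o(n)$ preprocessing, $Hx$ can be computed with Euclidean error at most $\|Hx\|/\log^2n$ in $O(N'\log\log n)$ time.*

*Proof.* Let $J$ be a power of two that is a small constant multiple of $\log n/\log\log n$. Split $x$ into consecutive groups of $J$ entries, and transform each group exactly. This takes $O(N'\log J)$ time.

Round each group to the form $2^ay$, where $a=O(\log n)$ is a nonnegative integer and $y$ is an integer vector with $\|y\|_\infty\le\log^5n$. This can be done with relative Euclidean error at most $\log^{-4}n$. A rounded group occupies at most $\frac14\log n$ bits.

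Each remaining level of the fast transform replaces pairs of groups by their sum and difference. We perform this operation, followed by rounding, with one lookup in a table of size $O(\sqrt n)$. These levels take $O((N'/J)\log n)=O(N'\log\log n)$ time in all. Every exact level is a multiple of an isometry, so the final relative error is at most $(1+\log^{-4}n)^{1+\log N'}-1\le\log^{-2}n$. □

### 4.1 The Attack

*Proof of Theorem 2.* We first show that, when $\rho\le\log\log n$, the decoder of Proposition 1 can be run in $O(n\log\log n\cdot\log^7\rho)$ time. Use Lemma 7 for all transforms, after scaling the fixed-point inputs to integers. In the fine stage, obtain $A'_ix-f_i$ by transforming $x+y_0$. It remains to check the tolerances of Lemma 6.

In this range, $t$, $L$, $1/\kappa$, $n/M$ and $\sqrt n/\tau$ are all at most $(\log n)^{o(1)}$. A given entry of the table of transforms is read by a given batch with probability at most $1/N$, and $M/N=O(t)$. So, except with negligible probability, no entry is read by more than $\log n$ batches. This event depends only on the queries.

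The exact table has Euclidean norm at most $n(\log n)^{o(1)}$. By the Cauchy–Schwarz inequality, the mean absolute error of the $MD$ entries that are read is at most
$$\sqrt{\frac{\log n}{MD}}\cdot\frac{n(\log n)^{o(1)}}{\log^2n}\ \le\ \frac{\sqrt n}{\log n}\ \le\ \eta\kappa\tau .$$
In the transposed computation, the input table has norm at most $\sqrt{MD\log n}$. Each transform scales norms by at most $\sqrt{2n}$, and each coordinate of $g$ collects at most $L^3$ outputs. The error in $g$ is therefore at most
$$\frac{L^{3/2}\sqrt{2n}\,\sqrt{MD\log n}}{MD\kappa\,\log^2n}=o(1).$$
Both tolerances are met for large $n$.

*Known noise bound.* We may assume that $E$ is a positive integer. Put $k=\max\{n/\log\log n,\ CE^2\}$, and take the largest $r$ with $t^8\le n/k$. Then $k=o(n)$ and $t\to\infty$. Proposition 1 gives $o(n)$ errors from $o(n)$ queries, within the stated time.

*Unknown noise bound.* Put $k=n/\log\log n$. Let $r$ be a constant large enough that Proposition 1 uses at most $n$ queries. We choose the noise level by Lepski's method [21].

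- Let $\mathcal E$ be the set of powers of two $E$ with $k\le CE^2\le n/t^8$. For every $E\in\mathcal E$, run the decoder on the same responses, obtaining $y_E$.
- Call $E$ *stable* if $d_H(y_E,y_{E'})\le2CE'^2$ for all $E'\in\mathcal E$ with $E'\ge E$.
- Output $y_E$ for the smallest stable $E$.

Let $E^*$ be the smallest element of $\mathcal E$ for which the responses are $(\epsilon,E^*)$-accurate. It exists for large $n$, and $E^*=o(\sqrt n)$. Every $E'\ge E^*$ in $\mathcal E$ satisfies $d_H(y_{E'},d)\le CE'^2$, so $E^*$ is stable. The selected value is therefore at most $E^*$, and the output is within $2C(E^*)^2$ of $y_{E^*}$. Hence it is within $3C(E^*)^2=o(n)$ of $d$.

There are $O(\log\rho)$ runs, and $\rho=\log\log n$. The total time is $O(n\log\log n\cdot\log^8\rho)=O(n(\log\log n)^2)$. □

### 4.2 Summary of the Second Result

A curator that allows $n$ subset-sum queries cannot answer even a fixed fraction above one half of them with $o(\sqrt n)$ noise. The adversary that exploits such a curator needs only slightly more than linear time.

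We leave two questions open. Can the queries be made explicit, as they are in the Fourier attack? Can the dependence on $1/\epsilon$ be made polynomial while the time stays near-linear in $n$?
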